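# Clustering with many groups just below the BBP threshold: an algorithm and low-degree bounds at scale $(K^2/n)^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even, Giraud and Verzelen showed that low-degree polynomials fail to cluster $n$ points of $\mathbb R^p$ into $1\ll K\ll\sqrt n$ Gaussian groups when the signal-to-noise ratio $\zeta$ stays a constant factor below the BBP threshold $\zeta=1$. We study how close to $1$ this barrier can be pushed, under their prior of uniform labels and Gaussian means. Set $w=(K^2/n)^{1/3}$, fix a small $\delta>0$, and assume $n^\delta\le K\le n^{1/2-\delta}$ and $n^{1+\delta}/K\le p\le n^{1/\delta}$. We give a polynomial-time algorithm that recovers the partition exactly, with high probability, whenever $\zeta\ge 1-n^{-\delta}w$. This range extends strictly below the threshold. Conversely, if $\zeta\le1-\varepsilon$ with $\varepsilon\ge w$, polynomials of degree $c\,\varepsilon^2n/K^2$ have asymptotically trivial risk. Polynomials of degree $1/w=n^{\Omega(1)}$ fail for all $\zeta\le 1+w$, including values at which the algorithm succeeds. If moreover $p\ge n$ and $K\ge n^{1/5+\delta}$, the threshold for polynomials of degree $n^\delta/w$ lies between $1-n^\delta w$ and $1-n^{-\delta}w$.

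## 1 Introduction

Clustering a high-dimensional Gaussian mixture with many groups is believed to require much more signal in polynomial time than without computational limits. The main evidence comes from the low-degree (LD) framework of Schramm and Wein [SW22]. In it, one bounds from below the smallest risk $MMSE_{\le D}$ with which a polynomial of degree $D$ predicts whether two points share a group.

Consider $n$ points in $\mathbb R^p$ with unit noise variance, drawn from $K$ groups whose means are independent $\mathcal N(0,\bar\Delta^2I_p/p)$ vectors. Set
$$\zeta=\frac{n\bar\Delta^4}{pK^2},\qquad w=\Big(\frac{K^2}{n}\Big)^{1/3}.$$
The value $\zeta=1$ is the BBP threshold [BBP05], above which the sample covariance has outlying eigenvalues. Even, Giraud and Verzelen [EGV25, Theorem 3.1] proved that, for $\zeta<1$, $D^5\le p$ and $D^{18}\le n/K^2$,
$$MMSE_{\le D}\ \ge\ \frac1K-\frac1{K^2}\Big[1+\frac{\zeta}{(1-\sqrt\zeta)^3}\Big].\tag{1}$$
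This supports the prediction of [L+16] that the computational barrier is the BBP threshold, with its exact constant.

One can try to improve (1) by raising the degree, or by letting $\zeta$ tend to $1$. We show that both improvements are possible, but that computational hardness ends before $\zeta$ reaches $1$.

### 1.1 Our contributions

Throughout this summary, $\delta\in(0,1/10)$ is fixed and
$$n^\delta\le K\le n^{1/2-\delta},\qquad n^{1+\delta}/K\le p\le n^{1/\delta}.\tag{2}$$
The conditions $K\ll\sqrt n$ and $p\gg n/K$ describe the regime in which [EGV25] match the BBP rate, up to logarithms, by a spectral method. Condition (2) remains true when $\delta$ is decreased.

**Exact recovery below the threshold.** Theorem 2.3 gives a polynomial-time algorithm that recovers all the groups when $\zeta\ge1-n^{-\delta}w$. It uses the eigenvectors near the edge of the bulk, and alternates spectral filtering with entrywise products.

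**An LD bound with a second-order term.** Theorem 2.1 shows that, for $\zeta\le1-\varepsilon$ and $\varepsilon\ge w$, polynomials fail up to degree $c\,\varepsilon^2n/K^2$. For fixed $\varepsilon$, this replaces the degree $(n/K^2)^{1/18}$ in (1) by a multiple of $n/K^2$. When $p\ge n$ and $K\ge n^{1/5+\delta}$, Proposition 2.4 gives a polynomial that matches the bound at $\varepsilon\approx w$, up to factors $n^\delta$.

**An easy region where polynomials of large degree fail.** For $1-n^{-\delta}w\le\zeta\le1+w$, exact recovery takes polynomial time, while every polynomial of degree $1/w\ge n^{2\delta/3}$ has asymptotically trivial risk. When $K\gg n^{1/3+\delta}$, the bound (1) itself gives trivial risk at $\zeta=1-n^{-\delta}w$, although the problem is easy there. So the fixed margin below the threshold, which [EGV25] keep when they interpret (1) as computational hardness, cannot be dropped.

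### 1.2 Related literature

**Gaussian mixtures.** LD bounds for $p\ge n$ were obtained in [EGV24] and sharpened to (1) in [EGV25]. Even [E26] treats missing data. With complete data, his lower bound reaches degree at most $(n/K^2)^{1/9}$, and he shows that a path-counting polynomial beats the trivial correlation a constant factor above the threshold. For $p\ll n/K$, other barriers appear [CV26]. None of these results gives recovery at $\zeta\le1$ under (2).

**Critical signal strength.** In block models, polynomials of degree $n^c$ fail at and below the Kesten–Stigum threshold when $K\ll\sqrt n$, and efficient algorithms cross that threshold when $K\gg\sqrt n$ [SoW25, CMSW25, CGV25]. For the rank-one Wigner model with a fixed centred prior, Fu, Jones, Sohn and Wein [FJSW26] prove failure at degree $o(n)$ below the threshold and at degree $o(n^{1/5})$ on it. They leave the complexity of the critical case undecided.

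**Techniques.** Our lower bound conditions on the labels, as in [EGV25], and uses the duality of Sohn and Wein [SoW25]. Function-valued dual certificates built from graph explorations were introduced in [FJSW26]. Ours resamples labels depth-first, so that long paths lose no constant factor.

For finitely many spikes, the bias of edge eigenvectors towards a subcritical spike is described in [BKYY16]. Third moments of mixtures are used in [HK13], and flattenings of noisy tensors in [MR14, HSS15]. The only non-classical result used in our proofs is the local Marchenko–Pastur law, with eigenvalue rigidity, of [BEKYY14].

### 1.3 Organisation and notation

Section 2 states the results and Section 3 discusses their limits. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The constants $c,C$ are numerical in Section 2.1 and Appendix A. Elsewhere they may depend on $\delta$, as may the constants in $\lesssim$ and $\asymp$. A matrix is $o(1)$ if its operator norm is bounded by a deterministic sequence tending to $0$. An event holds *with overwhelming probability* (w.o.p.) if, for every $A>0$, its probability is at least $1-n^{-A}$ for $n\ge n_0(\delta,A)$.

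## 2 Clustering Gaussian mixtures near the BBP threshold

**Set-up.** We use the prior of [EGV25, Definition 1] with unit noise variance. The rows of $Y\in\mathbb R^{n\times p}$ are
$$Y_i=\mu_{k_i}+E_i,\qquad k_i\sim\mathrm{Unif}[K],\quad \mu_k\sim\mathcal N(0,\lambda^2I_p),\quad E_i\sim\mathcal N(0,I_p),$$
where all these variables are independent and $n,K\ge2$. Thus $\bar\Delta^2=p\lambda^2$ and $\zeta=np\lambda^4/K^2$.

The partition $G^*$ has groups $G^*_k=\{i:k_i=k\}$. Let $M_{ij}=\mathbf 1\{k_i=k_j\}$, $x=M_{12}$, and
$$MMSE_{\le D}=\inf_{\deg f\le D}\mathbb E\big[(f(Y)-x)^2\big].$$
The trivial risk is $\mathrm{var}(x)=1/K-1/K^2$.

### 2.1 LD lower bound

A monomial $Y^\beta$ defines a bipartite multigraph with $\beta_{ia}$ edges between row $i$ and column $a$. Its *cycle rank* is the number of edges, minus the number of vertices, plus the number of components. The cycle rank of a polynomial is the largest cycle rank of its monomials. For instance, sums over trees of any size have cycle rank $0$.

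**Theorem 2.1.** *For all $n,p,K,\lambda$, every polynomial $f$ of degree at most $D$ and cycle rank at most $R$ satisfies*
$$\mathbb E\big[(f(Y)-x)^2\big]\ \ge\ \mathrm{var}(x)-\frac Cn\sum_{1\le d\le D/2}d\,\zeta^d\,e^{d^2/p}\sum_{0\le v\le R}\frac{(Cw^3d^3)^v}{(2v)!}.$$
*The inner sum is at most $\exp(C(wd)^{3/2})$, whatever the value of $R$.*

**Corollary 2.2.** *Assume $K^2\le n\le pK^2$. The bound*
$$\mathbb E\big[(f(Y)-x)^2\big]\ \ge\ \mathrm{var}(x)\big(1-C(nK)^{-1/3}\big)$$
*holds in each of the following cases, where $w\le\varepsilon<1$.*

1. *$\zeta\le1+w$ and $\deg f\le1/w$.*
2. *$\zeta\le1-\varepsilon$ and $\deg f\le c\,\varepsilon^2n/K^2$.*
3. *$\zeta\le1-\varepsilon$, $\deg f\le\varepsilon p$, and $f$ has cycle rank at most $c\,\varepsilon^3n/K^2$.*

Both results are proved in Appendix A. The third case allows much larger degrees. Among those polynomials, success at $\zeta\le 1-n^\delta w$ requires monomials with at least $c\,n^{3\delta}$ independent cycles.

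### 2.2 Matching the LD bound with an edge spectral method

Let $r=n\wedge p$, $\phi=\sqrt{n/p}$ and $q=n^{\delta/20}$. Let $J$ be the largest integer such that $q^{J-1}w\le1$; it is bounded in terms of $\delta$. For $0\le j\le J$, set
$$T_j=\Big\lceil \frac{q^{2-j}}w\Big\rceil,\qquad\gamma_j=\frac{\sqrt{8/3}}{(1+\phi)T_j},\qquad L=2^{J+1},\qquad\nu=\frac n{LK}.$$
Let $\psi_T$ be the polynomial of degree $2T-2$ defined by
$$\psi_T(2-6\sin^2\theta)=\Big(\frac{\sin T\theta}{T\sin\theta}\Big)^4.$$

The algorithm knows $K$ and $\zeta$. If $\zeta>1$, it first replaces $Y$ by $\zeta^{-1/4}Y+(1-\zeta^{-1/2})^{1/2}E'$, where $E'$ is fresh standard Gaussian noise. This brings $\zeta$ down to $1$. It then proceeds as follows.

1. **Filters.** Compute, for $0\le j\le J$,
$$W=\frac{YY^T-(n+p)I_n}{\sqrt{np}},\qquad\Psi_j=\psi_{T_j}(W)\,\frac{YY^T}{(\sqrt n+\sqrt p)^2},\qquad\Phi_j=\frac L{\gamma_j}\Psi_j.$$
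2. **Blocks.** Split $[n]$ into $L$ fixed blocks of size $n/L+O(1)$, with $1$ and $2$ in distinct blocks $S_1$ and $S_2$. Give two of the other blocks to each internal node of a complete binary tree of height $J$, using each block once. For a block $S$, let $C_S$ be the orthogonal projector onto the vectors that are supported on $S$ and sum to zero.
3. **Recursion.** Each leaf carries the matrix $\Phi_0$. Consider a node of height $j+1$, with blocks $S,S'$, whose children carry $N$ and $N'$. This node carries
$$\nu\,\Phi_{j+1}C_S\big[(C_SNC_{S'})\circ(C_SN'C_{S'})\big]C_{S'}\Phi_{j+1}.$$
4. **Decision.** With $N$ the matrix at the root, set $\hat x=\nu\,(C_{S_1}NC_{S_2})_{12}$. Put $1$ and $2$ in the same group if $\hat x>1/2$. Repeat steps 2–4 for every pair of points.

The filters need $O(T_0)$ matrix products, and each pair needs $O(1)$ more. The number of arithmetic operations is therefore polynomial in $n$ and $p$, with an exponent that does not depend on $\delta$.

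**Theorem 2.3.** *Fix $\delta\in(0,1/10)$. Assume (2) and $\zeta\ge1-n^{-\delta}w$. Then the algorithm returns $G^*$ with overwhelming probability.*

The proof is in Appendix B. At $\zeta=1-n^{-\delta}w$, all $K$ spikes $\lambda^2|G_k^*|$ are below their critical value $\sqrt{n/p}$ w.o.p. Indeed, the relative fluctuations of the group sizes are at most $\sqrt{K/n}\,\log n=o(n^{-\delta}w)$.

Here is an informal explanation of the exponent $1/3$, for $p\ge n$. If $s\gg1-\zeta$, about $m=ns^3$ eigenvalues of $W$ lie within $s^2$ of the edge. Their eigenvectors retain a fraction of order $s$ of each group indicator. In this $m$-dimensional embedding, the third-moment tensor of the points has squared signal-to-noise ratio $Km$ per group. Flattening the tensor helps when $Km\gg m^{3/2}$, which means $s\ll w$. The algorithm therefore starts from almost $K^2$ principal components, and each level of the tree multiplies $s$ by $q$.

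For $\zeta\le1$, the statistic $\hat x$ is a polynomial in $Y$. In part of the range (2), we can also control its moments on rare events (Appendix C).

**Proposition 2.4.** *Under the assumptions of Theorem 2.3, suppose also that $p\ge n$ and $K\ge n^{1/5+\delta}$. Then $MMSE_{\le n^\delta/w}=o(1/K)$.*

For $n,p,K$ as in this proposition and $D=n^\delta/w$, combining it with Corollary 2.2 gives
$$\frac{MMSE_{\le D}}{\mathrm{var}(x)}\longrightarrow\begin{cases}1&\text{if }\zeta\le1-n^{\delta}w,\\[2pt] 0&\text{if }\zeta\ge1-n^{-\delta}w.\end{cases}$$
At $\zeta=1$, the smallest degree with non-trivial risk is then $(n/K^2)^{1/3}$, up to a factor $n^\delta$.

## 3 Discussion and open problems

Since $w\to0$, our results agree with the prediction of [EGV25] for a fixed margin below the threshold. They also connect the two regimes of that paper: the window has constant width when $K\asymp\sqrt n$, which is where distance-based methods take over. Adding noise of variance $n^\delta w$ moves a critical instance into the range of cases 2 and 3 of Corollary 2.2. Thus we do not contradict versions of the LD conjecture that require robustness to a constant amount of added noise.

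Hardness for $\varepsilon\gg w$ is proved only for the polynomials of Corollary 2.2. Its third case suggests that the true running time is about $\exp(\varepsilon^3n/K^2)$, which we have not proved. The algorithm is analysed under the prior, and not for arbitrary separated means. It remains open to remove the factors $n^\delta$, to extend Proposition 2.4 to the whole range (2), and to find the corresponding windows for sparse clustering and biclustering.

## Appendix A. Proof of Theorem 2.1

Let $\mathcal L_{ij}=\sum_{a\le p}\partial_{Y_{ia}}\partial_{Y_{ja}}$. Given the labels $k=(k_i)$, the columns of $Y$ are i.i.d. $\mathcal N(0,I_n+\lambda^2M)$. Hence $\mathbb E[f(Y)\mid k]=g(M)$, where
$$g(M)=\Big[\exp\Big(\frac{1+\lambda^2}2\sum_i\mathcal L_{ii}+\lambda^2\sum_{i<j}M_{ij}\mathcal L_{ij}\Big)f\Big](0).$$
We view $g$ as a polynomial in free variables $(M_{ij})_{i<j}$. Its derivatives are indexed by loopless multigraphs $\alpha$ on $[n]$. Writing $|\alpha|$ for the number of edges and $\alpha!=\prod_{i<j}\alpha_{ij}!$, we have
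$$\partial^\alpha g(M)=\lambda^{2|\alpha|}\,\mathbb E[\mathcal L^\alpha f(Y)\mid k].\tag{3}$$

Call $1$ and $2$ the *roots*, and call the other non-isolated vertices *inner*. Say that $\alpha$ is *admissible* if both roots have degree at least $1$ and all inner vertices have degree at least $2$. If an admissible $\alpha$ has $d$ edges and $m$ inner vertices, its *excess* is $v=d-m-1$. Its degrees $d_i$ satisfy
$$\sum_{i\text{ root}}(d_i-1)+\sum_{i\text{ inner}}(d_i-2)=2v.\tag{4}$$

The next three lemmas are proved in Sections A.1–A.3.

**Lemma A.1.** *With $p_d=p(p+2)\cdots(p+2d-2)$,*
$$\sum_\alpha\frac{(\partial^\alpha g(M))^2}{\alpha!\,\lambda^{4|\alpha|}\,p_{|\alpha|}}\le\mathbb E[f(Y)^2\mid k].$$

**Lemma A.2.** *There are functions $u_\alpha(k)$, indexed by the admissible multigraphs, such that every polynomial $g$ satisfies*
$$\mathbb E[(x-1/K)g(M)]=\sum_\alpha\frac1{\alpha!}\mathbb E[u_\alpha\,\partial^\alpha g(M)].$$
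*If $\alpha$ has $d$ edges and excess $v$, then $|u_\alpha|\le2^{11v+4}K^{v-d}$.*

**Lemma A.3.** *The sum of $1/\alpha!$ over the admissible $\alpha$ with $d$ edges and excess $v$ is at most $n^{d-1-v}(2d)^{3v+1}/(2v)!$.*

Suppose that $\alpha$ is admissible and $\mathcal L^\alpha f\ne0$. Then $d\le D/2$. Moreover, some monomial of $f$ contains a graph obtained from $\alpha$ by subdividing every edge and merging some of the new vertices. Subdividing, merging and passing to a supergraph never lower the cycle rank. Since $\alpha$ has cycle rank at least $v$, we get $v\le R$.

By (3), Lemmas A.1 and A.2, and Cauchy–Schwarz, we have $\mathbb E[(x-1/K)f]^2\le B\,\mathbb E[f^2]$, where
$$B=\sum_{\alpha:\ d\le D/2,\ v\le R}\lambda^{4d}\,p_d\,\frac{\mathbb E[u_\alpha^2]}{\alpha!}.$$
Applying this to $f-1/K$ gives $\mathbb E[(f-x)^2]\ge\mathrm{var}(x)-B$. Now use $p_d\le p^de^{d^2/p}$, the bound on $u_\alpha$, and Lemma A.3. The theorem follows because
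$$(p\lambda^4)^dK^{2v-2d}n^{d-1-v}=\zeta^dw^{3v}/n.\qquad\square$$

### A.1 Proof of Lemma A.1

Let $F_l=\mathbb E[\nabla^lf(Y)\mid k]$, a symmetric tensor in $(\mathbb R^n\otimes\mathbb R^p)^{\otimes l}$. Jensen's inequality in $\mu$, followed by the Hermite expansion in $E$, gives
$$\mathbb E[f^2\mid k]\ge\sum_l\|F_l\|_F^2/l!.$$

Let $\iota=(\sum_ae_a\otimes e_a)^{\otimes d}\in(\mathbb R^p)^{\otimes2d}$, and let $H\in(\mathbb R^n)^{\otimes2d}$ be the contraction of $F_{2d}$ with $\iota$. For $|\alpha|=d$, the value $\mathbb E[\mathcal L^\alpha f\mid k]$ fills $2^dd!/\alpha!$ entries of $H$.

For every permutation $\pi$ of the $2d$ factors, $\langle\iota,\pi\iota\rangle\ge0$. By Wick's formula,
$$\sum_\pi\langle\iota,\pi\iota\rangle=2^dd!\,\mathbb E\|\mathcal N(0,I_p)\|^{2d}=2^dd!\,p_d.$$
Writing $\mathrm{Sym}$ for symmetrisation, we obtain
$$\|\mathrm{Sym}(H\otimes\iota)\|_F^2=\frac1{(2d)!}\sum_\pi\langle H,\pi H\rangle\langle\iota,\pi\iota\rangle\le\frac{2^dd!\,p_d}{(2d)!}\|H\|_F^2.$$
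Since $\|H\|_F^2=\langle F_{2d},\mathrm{Sym}(H\otimes\iota)\rangle$, Cauchy–Schwarz yields
$$\sum_{|\alpha|=d}\frac{\mathbb E[\mathcal L^\alpha f\mid k]^2}{\alpha!}\le\frac{\|H\|_F^2}{2^dd!}\le p_d\frac{\|F_{2d}\|_F^2}{(2d)!}.$$
Divide by $p_d$, sum over $d$, and use (3). $\square$

### A.2 Proof of Lemma A.2

**Construction.** Let $k'$ be an independent copy of $k$. Let $\varphi(k,k')$ be a function that does not depend on $k_j'$, and let $\varphi^{(j)}$ be obtained from it by replacing $k_j$ with $k_j'$. Exchanging $k_j$ and $k'_j$ and applying Taylor's formula gives, for every polynomial $h$,
$$\mathbb E[\varphi\,h(M)]=\sum_a\frac1{a!}\,\mathbb E\Big[\varphi^{(j)}\prod_{l\ne j}\big(\mathbf 1\{k_j'=k_l\}-\mathbf 1\{k_j=k_l\}\big)^{a_{jl}}\,\partial^ah(M)\Big].$$
Here $a$ runs over the multigraphs all of whose edges contain $j$. We call this step *processing* $j$, and we orient the edges of $a$ away from $j$.

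Start from $\varphi=x-1/K$ and $h=g$, with a stack that holds the two roots. In each term, remove the top vertex from the stack and process it. Then push, in increasing order, those heads of its arcs that have never been on the stack. The expansion ends because $g$ has finite degree.

Each directed multigraph $\vec\alpha$ whose non-isolated vertices are all reachable from the roots arises exactly once. It comes with the coefficient $1/\vec\alpha!$ and the function
$$\varphi_{\vec\alpha}=\big(\mathbf 1\{k_1'=k_2'\}-1/K\big)\prod_{j\to l}\big(\mathbf 1\{k_j'=\tilde k_l\}-\mathbf 1\{k_j=\tilde k_l\}\big).$$
In the factor of the arc $j\to l$, we have $\tilde k_l=k_l'$ if $l$ is processed after $j$, and $\tilde k_l=k_l$ otherwise.

Define $u_\alpha$ as the sum of $\mathbb E[\varphi_{\vec\alpha}\mid k]$ over all such orientations of $\alpha$, with parallel edges treated as distinct. Each $\vec\alpha$ is then counted $\alpha!/\vec\alpha!$ times, so the identity of the lemma holds with the sum taken over all $\alpha$.

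If $l$ is an isolated root or an inner vertex of degree $1$, then $k_l'$ occurs in a single factor, whose average over $k'_l$ is zero. So $u_\alpha=0$ unless $\alpha$ is admissible.

**Number of orientations.** Call the roots and the inner vertices of degree at least $3$ *branch vertices*. By (4), at most $2v$ branch vertices are inner. If $u_\alpha\neq0$, every component of $\alpha$ contains a root. The edges then split into at most $3v+1$ chains $l_0,\dots,l_s$, whose ends are branch vertices and whose interior vertices are inner of degree $2$.

Every interior vertex needs an incoming arc. So each chain is oriented as
$$l_0\to\dots\to l_t\leftarrow\dots\leftarrow l_s\qquad\text{for some }0\le t\le s.$$
Suppose that $2\le t\le s-2$. Whichever of $l_{t-1}$ and $l_{t+1}$ is processed first pushes only $l_t$. Hence $l_t$ is processed before the other one. Then $k'_{l_t}$ occurs in a single factor, and the term vanishes. This leaves at most four values of $t$ per chain, and at most $4^{3v+1}$ orientations.

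**Size of one term.** Let $l$ be an interior vertex with arcs $j\to l\to i$. Its only incoming arc is the one that put it on the stack, so it is processed after $j$. Averaging its two factors over $k_l'$ gives exactly
$$\frac1K\big(\mathbf 1\{k_j'=\tilde k_i\}-\mathbf 1\{k_j=\tilde k_i\}\big).$$
This is $1/K$ times a factor of the same form. We can therefore eliminate all such vertices, gaining $1/K$ for each.

At most $5v+1$ inner vertices remain: the inner branch vertices, and at most one vertex per chain. For each remaining inner vertex $l$, keep the factor that comes from an arc which put $l$ on the stack. In absolute value it is at most $\mathbf 1\{k_l'=k_j'\}+\mathbf 1\{k_l'=k_j\}$, for some remaining vertex $j$ processed before $l$. Bound the other arc factors by $1$.

Averaging over the remaining inner vertices in reverse order of processing gives $2/K$ for each. The root factor then gives at most $2/K$. Altogether,
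$$|u_\alpha|\le4^{3v+1}\,2^{5v+2}\,K^{-(m+1)}=2^{11v+4}K^{v-d}.\qquad\square$$

### A.3 Proof of Lemma A.3

There are at most $n^m/m!$ choices for the set of $m=d-1-v$ inner vertices. Fix this set and the degrees. Each $\alpha$ arises from $\prod_id_i!/\alpha!$ pairings of the $2d$ half-edges, and there are at most $2^dd!$ pairings in all. So $\sum_\alpha1/\alpha!\le2^dd!/\prod_id_i!$.

Let $c_i$ be the summands in (4). Then $\prod_id_i!\ge2^m\prod_ic_i!$, and the sum of $1/\prod_ic_i!$ over all choices of $(c_i)$ is $(m+2)^{2v}/(2v)!$. The total is at most
$$n^m\,2^{v+1}\,\frac{d!}{m!}\,\frac{(d+1)^{2v}}{(2v)!}\le n^m\frac{(2d)^{3v+1}}{(2v)!}.\qquad\square$$

### A.4 Proof of Corollary 2.2

We have $w\le1$, $1/p\le w^3$, $\mathrm{var}(x)\ge1/(2K)$ and $K/(nw^2)=(nK)^{-1/3}$. It therefore suffices to bound the double sum of Theorem 2.1 by $C/w^2$.

In case 1, the term of index $d$ is at most $Cd$, and $d\le1/w$.

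In case 2, we have $C(wd)^{3/2}+d^2/p\le\varepsilon d/2$ if $c$ is small. The sum is then at most $\sum_dd\,e^{-\varepsilon d/2}\le C/\varepsilon^2$.

In case 3, we have $\zeta^de^{d^2/p}\le e^{-\varepsilon d/2}$ and $\sum_dd^{3v+1}e^{-\varepsilon d/2}\le(3v+1)!\,(C/\varepsilon)^{3v+2}$. The double sum is then at most
$$\frac C{\varepsilon^2}\sum_{v\le R}\Big(\frac{Cvw^3}{\varepsilon^3}\Big)^v,$$
which is at most $C/\varepsilon^2$ if $c$ is small. $\square$

## Appendix B. Proof of Theorem 2.3

We may assume $1-n^{-\delta}w\le\zeta\le1$. By a union bound over pairs, it suffices to show that $\hat x=x+o(1)$ w.o.p.

Put $\Lambda=K\sqrt{r/n}$, $m_j=r/T_j^3$ and $t_j^2=(nK\gamma_j^2\gamma_{j+1})^{-1}$. Note that $1+\phi\asymp\sqrt{n/r}$ and $q\le T_J\le q^2+1$. With (2), this gives
$$\Lambda^2=rw^3\ge q^{20}K\ge q^{40},\qquad m_0\asymp\frac{\Lambda^2}{q^6}\gg K,\qquad t_j^2m_{j+1}\asymp\frac{q^2}\Lambda,\qquad K\gamma_J\gtrsim\frac\Lambda{q^2}.\tag{5}$$

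Let $n_{Sk}=|S\cap G_k^*|$. By Bernstein's inequality, w.o.p.
$$|n_{Sk}/\nu-1|\le\xi:=\sqrt{K/n}\,\log n\qquad\text{for all blocks }S\text{ and all }k.\tag{6}$$
We fix labels that satisfy (6).

Let $U$ and $U_S$ be the $n\times K$ matrices whose columns are the normalised indicators of the sets $G_k^*$ and $S\cap G_k^*$, respectively. Set
$$B_S=C_SU_S,\qquad\Omega=I_K-\mathbf 1\mathbf 1^T/K,\qquad A_j=\gamma_j^{-1/2}\Psi_j^{1/2}U\Omega.$$
The first lemma collects what we need about the spectrum. It is proved in Section B.1.

**Lemma B.1.** *W.o.p., for all $j$ and $S$,*
$$0\preceq\Psi_j\preceq2I_n,\qquad\mathrm{tr}\,\Psi_j\lesssim m_j,\qquad A_j^TA_j=\Omega+o(1),\qquad\Phi_j^{1/2}B_S=A_j+o(1).$$

Let $\mathcal G$ be the event that (6) and these conclusions hold.

**Independence through rotations.** The filters depend on all the rows, so the blocks do not provide independent samples. We obtain independence from a symmetry instead.

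Let $\mathcal W_S$ be the space of vectors supported on $S$ that sum to zero on each $S\cap G_k^*$. Let $O$ act as an independent Haar orthogonal map $O_S$ on each $\mathcal W_S$, and as the identity on the orthogonal complement of these spaces. Since $OMO^T=M$, the matrices $OY$ and $Y$ have the same law given the labels. We may thus fix $(k,Y)\in\mathcal G$ and study $\hat x(OY)$, in which only $O$ is random.

For $i\in S$, define
$$o_i=O^TC_Se_i,\qquad\mathcal T_S=\sqrt\nu\sum_{i\in S}o_i^{\otimes3}.$$
These depend on $O_S$ only. We also view $\mathcal T_S$ as an $n\times n^2$ matrix.

Replacing $Y$ by $OY$ turns $\Phi_j$ into $O\Phi_jO^T$. By induction, a node of height $j$ then carries the matrix $O\Phi_j^{1/2}Q\,\Phi_j^{1/2}O^T$, with $Q$ defined as follows. At a leaf, $Q=I_n$. At a node of height $j+1$, with blocks $S,S'$ and children $Q',Q''$,
$$Q=F_S\,(Q'\otimes Q'')\,F_{S'}^T,\qquad F_S=\Phi_{j+1}^{1/2}\,\mathcal T_S\,(\Phi_j^{1/2})^{\otimes2}.\tag{7}$$
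With $Q$ taken at the root,
$$\hat x(OY)=y_1^TQy_2,\qquad y_i=\sqrt\nu\,\Phi_J^{1/2}o_i.\tag{8}$$

The second lemma, proved in Section B.2, replaces the rotations by Gaussian variables. In covariances, tensors are viewed as vectors.

**Lemma B.2.** *The rotation $O_S$ can be realised as a function of a Gaussian vector, and there are polynomials $\mathcal T_S^\circ$ and $o_i^\circ$ of degree at most $3$ in this vector, such that*
$$\mathbb E[\mathcal T_S^\circ\mid O_S]=\mathcal T_S,\quad\mathbb E[o_i^\circ\mid O_S]=o_i,\quad\|\mathrm{Cov}(\mathcal T_S^\circ)\|\lesssim\frac1{nK},\quad\|\mathrm{Cov}(o_i^\circ)\|\lesssim\frac1n.$$
*Moreover, $\mathbb Eo_i=B_Se_{k_i}/\sqrt{n_{Sk_i}}$ and*
$$\Big\|\mathbb E\mathcal T_S-\sum_k\sqrt{\nu/n_{Sk}}\,(B_Se_k)^{\otimes3}\Big\|_F\lesssim n^{-1/2}.$$

Take these Gaussian vectors independent across blocks. From now on, use $\mathcal T_S^\circ$ and $o_i^\circ$ in (7) and (8), and call the result $\hat x^\circ$. Each block is used once and enters linearly. Hence $\mathbb E[\hat x^\circ\mid O]=\hat x(OY)$.

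The third lemma, proved in Section B.3, controls the recursion.

**Lemma B.3.** *At every node of height $j$, the matrix $Q$ and its mean $\bar Q$ satisfy:*

- *(a) $\|\bar Q\|\lesssim1$ and $A_j^T\bar QA_j=\Omega+o(1)$;*
- *(b) $\mathbb E\|(Q-\bar Q)y\|^2+\mathbb E\|(Q-\bar Q)^Ty\|^2\lesssim q^{-2}$ for every unit vector $y$;*
- *(c) $\mathbb E\|\Psi_j^{1/2}Q\Psi_j^{1/2}\|_F^2\lesssim m_0$.*

**Conclusion.** In (8), the variables $y_1$, $Q$ and $y_2$ are independent. By Lemmas B.1, B.2 and B.3(a), we have $\mathbb E\hat x^\circ=\Theta_{k_1k_2}$, where
$$\Theta=\mathrm{diag}\Big(\sqrt{\tfrac\nu{n_{S_1k}}}\Big)\,B_{S_1}^T\Phi_J^{1/2}\bar Q\,\Phi_J^{1/2}B_{S_2}\,\mathrm{diag}\Big(\sqrt{\tfrac\nu{n_{S_2k}}}\Big)=\Omega+o(1).$$
In particular, $\Theta_{k_1k_2}=x+o(1)$.

Also $\|\mathbb Ey_i\|\lesssim1$ and $\mathrm{Cov}(y_i)\preceq C\Psi_J/(K\gamma_J)$. Split each $y_i$ into its mean and its fluctuation. Then Lemma B.3 and (5) give
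$$\mathrm{var}(\hat x^\circ)\lesssim q^{-2}+\frac1{K\gamma_J}+\frac{m_0}{(K\gamma_J)^2}\lesssim q^{-2}.$$
The variable $\hat x^\circ$ is a Gaussian polynomial of degree at most $3L$. Jensen's inequality and hypercontractivity therefore give, on $\mathcal G$ and for every fixed $h\ge2$,
$$\mathbb E_O\big|\hat x(OY)-\Theta_{k_1k_2}\big|^h\le C_h\,q^{-h}.\tag{9}$$
Markov's inequality with $h$ large completes the proof. $\square$

### B.1 Proof of Lemma B.1

Let $s_-=w/q^3$ and $s_+=1/\log n$. Then $rs_-^3\ge q^{11}K$, and both $\xi$ and $1-\zeta$ are $o(s_-)$. Let $\Pi_s$ be the spectral projector of $W$ on $[2-s^2,\infty)$.

**Lemma B.4.** *W.o.p., uniformly in $s\in[s_-,s_+]$:*

- *(i) the eigenvalues of $W$ on the range of $Y$ lie in $[-4,\,2+s_-^2]$;*
- *(ii) $\mathrm{rank}\,\Pi_s\lesssim rs^3$;*
- *(iii) $U^T\Pi_sU=\dfrac{2s}{\pi(1+\phi)}\,(I_K+o(1))$.*

*Proof.* Let $\Xi$ be an $n\times p$ standard Gaussian matrix. Write $Z(z)=n+p+\sqrt{np}\,z$, and $z=\omega+1/\omega$ with $|\omega|>1$. We use Theorems 2.4 and 2.10 and Remark 2.6 of [BEKYY14], which apply since $\log p\asymp\log n$. In our normalisation they state that, for every $c>0$, w.o.p.,
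$$\|\Xi\|^2\le Z(2+n^cr^{-2/3}),\qquad\Big|\mathrm{tr}\,(Z(z)-\Xi^T\Xi)^{-1}-\frac1{1+\phi\omega}\Big|\le\frac{n^c}{\mathrm{Im}\,Z(z)}.\tag{10}$$
The second bound holds simultaneously for all $z$ with $|z-2|\le1$ and $\mathrm{Im}\,z\ge r^{-2/3}$.

Let $\Xi_1$ consist of the first $K$ rows of $\Xi$, and $\Xi_2$ of the others. In an orthonormal basis that begins with $U$, the matrix $Y$ has row blocks $\Sigma^{1/2}\Xi_1$ and $\Xi_2$, where $\Sigma=\mathrm{diag}(1+\lambda^2|G_k^*|)$. Put $\phi'=\phi/(1+\phi)$. Since $\lambda^2n/K=\phi\sqrt\zeta$, we have
$$\Sigma=(1+\phi)\big(I_K+o(\phi's_-)\big),\qquad\text{and also}\qquad\frac{1+\phi}{\sqrt{np}}\asymp\frac{\phi'}r.$$

Let $\mathcal R=(Z(z)-\Xi_2^T\Xi_2)^{-1}$ and $\mathcal M(z)=\Sigma^{1/2}\Xi_1\mathcal R\,\Xi_1^T\Sigma^{1/2}$. The Schur complement formula gives
$$U^T(z-W)^{-1}U=\frac{\sqrt{np}}{Z(z)}\,(I_K-\mathcal M(z))^{-1}.\tag{11}$$

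Take $z=2+s^2y$, with $y$ in a compact subset of the upper half-plane. Then $\omega=1+s\sqrt y+O(s^2)$. By interlacing, removing $K$ rows from $\Xi$ changes the trace in (10) by $O(K/\mathrm{Im}\,Z)$. Since $K\geq n^\delta$ and $K=o(rs^3)$, we get
$$(1+\phi)\,\mathrm{tr}\,\mathcal R=1-\phi's\,(\sqrt y+o(1)).\tag{12}$$
Now $\|\mathcal R\|\le1/\mathrm{Im}\,Z$ and $\|\mathcal R\|_F^2=|\mathrm{Im}\,\mathrm{tr}\,\mathcal R|/\mathrm{Im}\,Z$. Hence
$$(1+\phi)\|\mathcal R\|\lesssim\frac{\phi's}{rs^3},\qquad(1+\phi)\|\mathcal R\|_F\lesssim\frac{\phi's}{\sqrt{rs^3}}.$$

The matrix $\Xi_1$ is independent of $\mathcal R$. The Hanson–Wright inequality and a net of the unit sphere of $\mathbb R^K$ give
$$\|\Xi_1\mathcal R\,\Xi_1^T-(\mathrm{tr}\,\mathcal R)I_K\|\lesssim\sqrt K\|\mathcal R\|_F+K\|\mathcal R\|$$
with probability at least $1-Ce^{-K}$. Using a polynomially fine grid in $z$, we conclude that w.o.p., uniformly in $s$ and locally uniformly in $y$,
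$$I_K-\mathcal M(2+s^2y)=\phi's\,(\sqrt y\,I_K+o(1)).\tag{13}$$

*(i).* By (10), $\|\Xi_2\|^2\le Z(2+s_-^2/2)$. Let $z_0=2+s_-^2$ and $z_1=z_0+\mathrm is_-^2/2$. For real $u\ge\eta>0$, we have $1/u\le(\mathrm{Re}-\mathrm{Im})(u+\mathrm i\eta)^{-1}$. Therefore
$$\mathcal M(z_0)\preceq(\mathrm{Re}-\mathrm{Im})\,\mathcal M(z_1)\prec I_K,$$
where the last step is (13) at $y=1+\mathrm i/2$. By the Schur complement criterion, $W\prec z_0I_n$.

For the lower end, note that $Y^TY\succeq\Xi^T\Xi$. The $r$-th singular value of $\Xi$ is at least $|\sqrt n-\sqrt p|-\sqrt r$ with probability at least $1-e^{-r/2}$. Its square is then at least $Z(-4)$.

*(ii).* Take $y=\mathrm i$. The number of eigenvalues of $\Xi_2^T\Xi_2$ in $[Z(2-s^2),Z(2+s^2)]$ is at most $2\,\mathrm{Im}\,Z\,|\mathrm{Im}\,\mathrm{tr}\,\mathcal R|$, which is $O(rs^3)$ by (12). No eigenvalue lies above this interval, and $Y^TY-\Xi_2^T\Xi_2$ has rank $K\le rs^3$.

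*(iii).* For a unit vector $a\in\mathbb R^K$, take the spectral measure of $(W-2)/s^2$ at $Ua$, and multiply it by $(1+\phi)/s$. Call the result $\varrho$. By (11) and (13),
$$\int\frac{d\varrho(u)}{y-u}=y^{-1/2}+o(1).$$
The function $y^{-1/2}$ is the Stieltjes transform of the measure $du/(\pi\sqrt{-u})$ on $u<0$. So $\varrho$ converges vaguely to this measure, along any sequence of values of $a$, $s$ and outcomes satisfying (13). Hence $\varrho([-1,1])=2/\pi+o(1)$ uniformly. By (i), $\varrho$ has no mass above $1$. $\square$

We now pass to the filters. The polynomial $\psi_T$ is non-negative, and
$$\psi_T(2-u^2)\le1\wedge36(Tu)^{-4}\qquad\text{for }0\le u\le\sqrt6.$$
As $T\to\infty$, we have $\psi_T(2-u^2/T^2)\to\mathrm{sinc}^4(u/\sqrt6)$ locally uniformly in $u\in\mathbb C$, where $\mathrm{sinc}\,u=\sin(u)/u$.

The second factor of $\Psi_j$ equals $I_n+\phi(1+\phi)^{-2}(W-2)$, and it vanishes on the kernel of $Y^T$. Since $T_js_-\to0$, part (i) gives $0\preceq\Psi_j\preceq2I_n$.

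Next we split the spectrum into three parts.

- The eigenvalues below $2-s_+^2$ contribute at most $C(\log n/T_j)^4\,YY^T/(\sqrt n+\sqrt p)^2$ to $\Psi_j$. This matrix has trace $o(m_j)$. Its compression to $U$ is $o(\gamma_j)$, because $\|U^TY\|^2\lesssim(1+\phi)p$ w.o.p.
- For an integer $h\ge0$, consider the eigenvalues $2-u^2$ with $2^h\le T_ju\le2^{h+1}$ and $u\le s_+$. By (ii) and (iii), they contribute $O(2^{-h}m_j)$ to the trace and $O(2^{-3h}\gamma_j)$ to $U^T\Psi_jU$.
- The eigenvalues above $2-T_j^{-2}$ contribute $O(m_j)$ to the trace, by (ii).

Thus $\mathrm{tr}\,\Psi_j\lesssim m_j$. Applying (iii) on bounded ranges of $T_ju$, and the tail bounds above elsewhere, gives
$$U^T\Psi_jU=\frac{2}{\pi(1+\phi)T_j}\int_0^\infty\mathrm{sinc}^4(u/\sqrt6)\,du\;(I_K+o(1))=\gamma_j(I_K+o(1)).$$
Here we used $\int_0^\infty\mathrm{sinc}^4=\pi/3$. It follows that $A_j^TA_j=\Omega+o(1)$.

Finally, write $U_S=U\,\mathrm{diag}\big(\sqrt{n_{Sk}/|G_k^*|}\big)+V$. Then $U^TV=0$ and $\|V\|\le1$. The law of $\Psi_j$ is invariant under conjugation by the rotations that fix $U$. So we may take the range of $V$ to lie in an independent, uniformly random $K$-dimensional subspace of $U^\perp$. The standard bounds on Gaussian matrices then give, w.o.p.,
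$$\|\Psi_j^{1/2}V\|^2\lesssim(m_j+K)/n=o(\gamma_j).$$
Moreover, $B_S=U_S(I_K-bb^T)$ with $b_k=\sqrt{n_{Sk}/|S|}$, and $I_K-bb^T=\Omega+o(1)$. Together with (6), this proves $\Phi_j^{1/2}B_S=A_j+o(1)$. $\square$

### B.2 Proof of Lemma B.2

Let $P$ be the orthogonal projector onto $\mathcal W_S$, and let $n'=|S|-K\asymp n$ be its rank. Write $n_k=n_{Sk}$ and $\bar e_k=B_Se_k/\sqrt{n_k}$. Then $o_i=\bar e_{k_i}+h_i$, where $h_i=O^TPe_i$ is centred. The $h_i$ sum to zero over each $S\cap G_k^*$, so
$$\nu^{-1/2}\mathcal T_S=\sum_kn_k\bar e_k^{\otimes3}+3\,\mathrm{Sym}\sum_{i\in S}\bar e_{k_i}\otimes h_i^{\otimes2}+\sum_{i\in S}h_i^{\otimes3}.$$

**The mean.** The first sum gives the main term of the lemma, and the last sum is centred. We have $\mathbb Eh_i^{\otimes2}=(1-1/n_{k_i})P/n'$ and $\sum_kn_k\bar e_k=0$. So the middle term has mean
$$-\frac3{n'}\,\mathrm{Sym}\Big(\sum_k\bar e_k\otimes P\Big).$$
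The entries of $\sum_k\bar e_k$ on $S$ are $1/n_k-K/|S|=O(\xi K/n)$. The contribution to $\mathbb E\mathcal T_S$ therefore has Frobenius norm $O(\sqrt\nu\,\xi K/n)=O(n^{-1/2})$.

**The Gaussian version.** Let $(g_i^\circ)_{i\in S}$ be i.i.d. $\mathcal N(0,P)$ vectors. Let $g_i$ be $g_i^\circ$ minus the average of these vectors over $S\cap G^*_{k_i}$. The map $\Gamma=\sum_ig_i^\circ e_i^TP$ is a standard Gaussian operator on $\mathcal W_S$, and $\Gamma e_i=g_i$.

Define $O_S$ by the polar decomposition $\Gamma=\sqrt{n'}\,X\,O_S^T$ with $X\succeq0$. Then $O_S$ is Haar distributed and independent of $X$, and $g_i=\sqrt{n'}Xh_i$. Hence, for $a\le3$,
$$\mathbb E[g_i^{\otimes a}\mid O_S]=n'^{a/2}\,\mathcal X_a\,h_i^{\otimes a},\qquad\mathcal X_a=\mathbb E[X^{\otimes a}].$$

We claim that $\mathcal X_a\succeq cI$ on $\mathcal W_S^{\otimes a}$. List the eigenvalues $\sigma_l$ of $X$ in uniformly random order; they are independent of its eigenbasis. The operator $\mathbb E[\mathrm{diag}(\sigma)^{\otimes a}]$ is diagonal, with entries $\mathbb E[\sigma_{l_1}\cdots\sigma_{l_a}]$. By the quarter-circle law, with probability tending to one, half of the $\sigma_l$ exceed a positive constant. So these entries are at least $c$. Averaging over the eigenbasis proves the claim.

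Let $H_2(g)=g^{\otimes2}-P$ and $H_3(g)=g^{\otimes3}-3\,\mathrm{Sym}(P\otimes g)$ be the Hermite tensors. The group averages of the $g_i^\circ$ are independent of $\Gamma$, and the $g_i$ sum to zero in each group. Therefore
$$\mathbb E[g_i^\circ\mid\Gamma]=g_i,\qquad\mathbb E[H_2(g_i^\circ)\mid\Gamma]=g_i^{\otimes2}-\mathbb Eg_i^{\otimes2},\qquad\mathbb E\Big[\sum_iH_3(g_i^\circ)\,\Big|\,\Gamma\Big]=\sum_ig_i^{\otimes3}.$$
The required conditional expectations thus hold for $o_i^\circ=\bar e_{k_i}+n'^{-1/2}\mathcal X_1^{-1}g_i^\circ$ and
$$\mathcal T_S^\circ=\mathbb E\mathcal T_S+\frac{3\sqrt\nu}{n'}\,\mathrm{Sym}\sum_i\bar e_{k_i}\otimes\mathcal X_2^{-1}H_2(g_i^\circ)+\frac{\sqrt\nu}{n'^{3/2}}\sum_i\mathcal X_3^{-1}H_3(g_i^\circ).$$

In each sum, the terms are independent. Also $\|\mathrm{Cov}(H_a(g_i^\circ))\|\le a!$ and $\sum_i\bar e_{k_i}\bar e_{k_i}^T=B_SB_S^T\preceq I_n$. Hence $\|\mathrm{Cov}(\mathcal T_S^\circ)\|\lesssim\nu/n^2\asymp1/(nK)$. The bound on $\mathrm{Cov}(o_i^\circ)$ is immediate. $\square$

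### B.3 Proof of Lemma B.3

We use induction on the height. The constants may grow at each step, which is harmless because $J$ is bounded. At a leaf, $Q=I_n$ and the three claims follow from Lemma B.1.

Consider a node of height $j+1$. Write $F_S=\bar F+\mathcal E$ and $F_{S'}=\bar F'+\mathcal E'$, where $\bar F,\bar F'$ are the means. Put $\mathbf Q=Q'\otimes Q''$. The variables $\mathcal E,\mathcal E',Q',Q''$ are independent.

Let $A_j^{(2)}$ be the matrix with columns $(A_je_k)^{\otimes2}$. It is a submatrix of $A_j\otimes A_j$, so an $o(1)$ change in $A_j$ changes it by $o(1)$. The error term in the mean of Lemma B.2 contributes $O(t_j\sqrt K)=o(1)$ to $\bar F$ in Frobenius norm, by (5). With Lemma B.1, this gives
$$\bar F=A_{j+1}(A_j^{(2)})^T+o(1),\qquad\|\bar F\|\lesssim1,\qquad\|\bar F\|_F^2\lesssim K.\tag{14}$$
The covariance bound of Lemma B.2 gives, for all deterministic matrices $P_1,P_2$,
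$$\mathbb E\|P_1\mathcal EP_2\|_F^2\lesssim t_j^2\,\|P_1\Psi_{j+1}^{1/2}\|_F^2\,\|(\Psi_j^{1/2})^{\otimes2}P_2\|_F^2.\tag{15}$$
The same bounds hold for $\bar F'$ and $\mathcal E'$.

Next, $\mathbb E[\mathbf Q^T\mathbf Q]=\mathbb E[Q'^TQ']\otimes\mathbb E[Q''^TQ'']$, and likewise for the transposes. So the induction hypothesis has three consequences:

- $\mathbf Q$ satisfies (b);
- $\mathbb E\|\mathbf QP_1\|_F^2+\mathbb E\|\mathbf Q^TP_1\|_F^2\lesssim\|P_1\|_F^2$ for every deterministic $P_1$;
- $\mathbb E\|(\Psi_j^{1/2})^{\otimes2}\,\mathbf Q\,(\Psi_j^{1/2})^{\otimes2}\|_F^2\lesssim m_0^2$.

*(a).* The operator norm is submultiplicative for the entrywise product, and $\Omega\circ\Omega=I_K+O(1/K)$. By (14),
$$\bar Q=A_{j+1}\big[(A_j^T\bar Q'A_j)\circ(A_j^T\bar Q''A_j)\big]A_{j+1}^T+o(1)=A_{j+1}A_{j+1}^T+o(1).$$
This implies (a), since $\Omega^2=\Omega$.

*(b) and (c).* The difference $Q-\bar Q$ is the sum of the four terms in the table. Up to constants, the bounds shown follow from (14), (15), Lemma B.1 and the three consequences above.

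| Term $\mathcal Z$ | $\mathbb E\lVert\mathcal Zy\rVert^2$ for unit $y$ | $\mathbb E\lVert\mathcal Z\rVert_F^2$ |
|---|---|---|
| $\bar F(\mathbf Q-\bar{\mathbf Q})\bar F'^T$ | $q^{-2}$ | $K$ |
| $\mathcal E\,\mathbf Q\,\bar F'^T$ | $t_j^2m_{j+1}$ | $t_j^2m_{j+1}K$ |
| $\bar F\,\mathbf Q\,\mathcal E'^T$ | $t_j^2K$ | $t_j^2m_{j+1}K$ |
| $\mathcal E\,\mathbf Q\,\mathcal E'^T$ | $t_j^4m_{j+1}m_0^2$ | $t_j^4m_{j+1}^2m_0^2$ |

By (5), we have $K\le m_0\le m_{j+1}$ and $t_j^2m_{j+1}\lesssim q^{-2}$. Also
$$t_j^4m_{j+1}^2m_0^2\asymp\frac{q^4m_0^2}{\Lambda^2}\asymp\frac{m_0}{q^2}.$$
This last step is where the choice $1/T_0\ll w$ is used.

Every entry of the middle column is therefore $O(q^{-2})$, and the transposes are handled in the same way. This proves (b). Every entry of the last column is $O(m_0)$. Since $\|\bar Q\|_F^2\lesssim K$ and $\|\Psi_{j+1}\|\le2$, this proves (c). $\square$

## Appendix C. Proof of Proposition 2.4

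If $\zeta>1$, averaging over the added noise increases neither the degree nor the risk. So we may assume $\zeta\le1$. Take $f=\hat x^\ell$ with $\ell=\lceil20/\delta\rceil$. Its degree is $O(T_0)$, which is at most $n^\delta/w$ for large $n$.

**On the event $\mathcal G$.** If $k_1=k_2$, which has probability $1/K$, then (9) gives $\mathbb E_O(f(OY)-1)^2=o(1)$. If $k_1\ne k_2$, it gives
$$\mathbb E_Of(OY)^2\lesssim\Theta_{k_1k_2}^2+n^{-2}.$$
Permuting the points of $S_2$, together with their labels, preserves the law of $(k,Y)$. It also leaves $\mathcal G$ and $\Theta$ unchanged. We may therefore average over $k_2=l$ with weights $n_{S_2l}/|S_2|\lesssim1/K$. Since $\Theta=\Omega+o(1)$ in operator norm, $\sum_{l\ne k_1}\Theta_{k_1l}^2=o(1)$. The event $\mathcal G$ thus contributes $o(1/K)$ to the risk.

**Outside $\mathcal G$.** The event $\mathcal G$ has overwhelming probability, and $|f|\le n^C(1+\max_j\|\Psi_j\|)^C$. By Cauchy–Schwarz, it suffices to show that each fixed moment of $\|\Psi_j\|$ is polynomially bounded.

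Let $a$ be the largest distance from an eigenvalue of $W$ to $[-4,2]$. On this interval $|\psi_T|\le1$. The extremal property of Chebyshev polynomials then gives
$$\|\Psi_j\|\le(1+\sqrt a)^{4T_0}.$$

We use the representation of Section B.1, now for arbitrary labels. Let $Y_0$ be the matrix obtained with $\Sigma=(1+\phi)I_K$, and let $b=\max_kK|G_k^*|/n-1$. Then
$$\Xi^T\Xi\preceq Y^TY\preceq Y_0^TY_0+b\phi\,\Xi_1^T\Xi_1.$$
Since $p\ge n$, the norm $\|Y_0\|$ is a $\sqrt2$-Lipschitz function of $\Xi$. The proof of Lemma B.4(i) applies to $Y_0$, so the median of $\|Y_0\|^2$ is at most $Z(2+s_-^2)$.

Let $u\ge\sqrt{\log n}$ and $\tau=u\sqrt{K/n}$. By Gaussian concentration and Bernstein's inequality, the following hold outside an event of probability $Ce^{-u^2}$:

- $\|Y_0\|$ exceeds its median by at most $Cu$;
- the $n$-th singular value of $\Xi$ is at least $\sqrt p-\sqrt n-Cu$;
- $\|\Xi_1\|^2\lesssim p(1+\tau^2)$ and $b\lesssim\tau+\tau^2$.

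Together they give $a\lesssim s_-^2+\tau+\tau^4$. The assumption $K\ge n^{1/5+\delta}$ implies $T_0\lesssim(n/K)^{1/4}$. Hence, outside the same event,
$$\log\|\Psi_j\|\le CT_0(s_-+\sqrt\tau)\le C\sqrt u.$$
Integrating this tail bound shows that each fixed moment of $\|\Psi_j\|$ is at most $n$ for large $n$. $\square$
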